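# Tight Bounds for Fixable Sketching of Edit Distance with a Polynomial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lipsky and Porat introduced fixable sketches, which can be updated when a symbol of the stream is corrected. They built small ones for the Hamming distance and asked for such a sketch for the edit distance. We determine how large it must be. Let two streams of length $n$ be sketched with shared randomness, and let $2\le k\le K\le n/250$. A fixable sketch that tells edit distance at most $k$ from edit distance above $K$ needs
$$\Omega\Big(\frac nK\Big(1+\frac k{\sqrt K}\Big)\Big)$$
bits, even if it is not linear. When $K\ge k^{1+\varepsilon}$ for a fixed $\varepsilon>0$ and the alphabet has polynomial size, we give a linear sketch that meets this bound up to a factor polylogarithmic in $n$.

## 1 Introduction

Data sent over a network may arrive out of order, and symbols already received may be corrected later. Lipsky and Porat [16] call a sketch $s$ *fixable* if $s(x')$ can be computed from $s(x)$, $i$, $x_i$ and $x'_i$ whenever $x'$ differs from $x$ only at location $i$. They gave a fixable sketch of $O(k\log n)$ bits that restores up to $k$ mismatches between two streams, and left the case of the edit distance $ED$ open.

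Small edit distance sketches that are not fixable have since been found. Belazzougui and Zhang [5] compute distances up to $k$ from $\tilde O(k^8)$ bits. This was reduced to $\tilde O(k^2)$ in [12] and to $k\cdot 2^{O(\sqrt{\log n\log\log n})}$ in [13].

Two special kinds of fixable sketches have also been studied. Andoni, Goldberger, McGregor and Porat [3] showed that a *linear* sketch needs size nearly linear in $n$ to estimate even small edit distances, about $n/K$ to tell a constant distance from $K$. The other kind is a non-adaptive *sample* of the symbols. Extending [4], Goldenberg, Kociumaka, Krauthgamer and Saha [10] showed that $\tilde\Theta(n/k^{c-1/2})$ samples are necessary and sufficient to tell $k$ from $k^c$, for fixed $c>1$. We know of no smaller fixable sketch in earlier work.

We use the following model.

- Streams have length $n$ over an alphabet $\Sigma$ with $2\le|\Sigma|\le n^{O(1)}$. Randomness is shared and is not counted in the size. Fixability is required for every value of the randomness.
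- A *$(k,K)$-sketch* has a query algorithm that sees only $s(x)$, $s(y)$ and the randomness. With probability at least $2/3$, it answers "close" if $ED(x,y)\le k$ and "far" if $ED(x,y)>K$.
- A sketch is *linear* if it is a linear function of the unary encoding $\chi(x)\in\{0,1\}^{n|\Sigma|}$, which has a one at each pair $(i,x_i)$. Linear sketches are fixable.

We show that the optimal size is governed by
$$\Psi=\frac nK\Big(1+\frac k{\sqrt K}\Big).$$
For $2\le k\le K\le n/250$, every fixable $(k,K)$-sketch has $\Omega(\Psi)$ bits (Theorem 3.7). For fixed $\varepsilon>0$ and $k^{1+\varepsilon}\le K\le n$, there is a linear one with $\tilde O(\Psi)$ bits (Theorem 4.6). For $K=k^c\le n/250$ with $c$ fixed, and ignoring polylogarithmic factors, the comparison is as follows.

| | Lower bound [3], linear sketches | Upper bound [10] | This paper, both bounds |
|---|---|---|---|
| $1<c\le2$ | $n/k^c$ | $n/k^{c-1/2}$ | $n/k^{3c/2-1}$ |
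| $c\ge2$ | $n/k^c$ | $n/k^{c-1/2}$ | $n/k^c$ |

So sampling is not optimal for any $c>1$, and below the quadratic gap neither earlier bound is tight, even for linear sketches.

Section 2 proves the term $n/K$ for every algorithm that accepts its input out of order, a model recently studied for regular languages in [1]. It also shows that exact computation needs $\Omega(n)$ bits already for $k=2$. In particular, the $O(k\log n)$ random linear combinations suggested in [16] suffice when the decoder holds one stream in full, but not when it holds two sketches.

Section 3 proves the term $nk/K^{3/2}$, which is the main contribution. The reduction of turnstile algorithms to linear sketches [15] does not hold in general when entries must stay bounded [11], so we work with fixability directly.

Section 4 gives the matching sketch. It follows the recursion of [10], but stops at the quadratic gap and finishes with a Fourier sketch in the spirit of Crouch and McGregor [7].

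## 2 Sketching Edit Distance - First Lower Bound

An *out-of-order algorithm* receives each pair $(i,x_i)$ once, in an arbitrary order. Its final memory is the sketch, and may depend on the order. A fixable sketch gives such an algorithm: start from $s(0^n)$ and treat each arrival as a correction.

We reduce from the index problem. Alice holds $a\in\{0,1\}^m$ and sends one message to Bob, who holds $j$ and must output $a_j$ with probability $2/3$. This takes $\Omega(m)$ bits, even with shared randomness [14].

**The streams:** Let $2\le k\le K\le n/250$, $g=K-k+3$ and $m=\lfloor (n-2k)/(4g)\rfloor$. Each stream consists of $m$ regions of length $4g$, followed by a tail.

| | region $i\ne j$ | region $j$ | tail |
|---|---|---|---|
| $x$ | $(a_i000)^g$ | $(a_j010)^g$ | $(10)^{k-2}0\cdots0$ |
| $y$ | $(a_i000)^g$ | $(a_j100)^g$ | $0\cdots0$ |

**Claim 2.1** *If $a_j=0$ then $ED(x,y)\le k$. If $a_j=1$ then $ED(x,y)>K$.*

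**Proof.** One deletion and one insertion turn $(0010)^g$ into $(0100)^g$, and the tail takes $k-2$ substitutions. If $a_j=1$, then $x$ has $g+k-2=K+1$ more runs of ones than $y$. An edit changes the number of such runs by at most one. ∎

**Theorem 2.2** *Let $2\le k\le K\le n/250$. An out-of-order algorithm that computes a $(k,K)$-sketch of binary streams uses $\Omega(n/(K-k+1))$ bits.*

**Proof.** Alice runs the algorithm for $x$ and for $y$ on the first symbol of each group of four in every region. She sends both memory states to Bob. The other symbols depend only on $j$, so Bob can finish both sketches. By Claim 2.1 the query gives him $a_j$. ∎

## 3 Sketching Edit Distance - Second Lower Bound

We again use about $n/K$ regions, but now force the sketch to spend about $k/\sqrt K$ bits on each. One region hides a comparison of two random strings under an unknown shift. The regions to its left agree in $x$ and $y$, and those to its right agree after a shift by three. The proof uses the randomness on both sides to mask the special region.

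### 3.1 Adding fixable sketches

Let $\sigma$ be a deterministic fixable sketch on $\{0,1\}^N$. Vectors are added over the integers. Put
$$D=\{z-z' : \sigma(z)=\sigma(z')\}.$$
This set plays the role of the kernel in [15], although it need not be a group.

**Claim 3.1** *(a) If $z,z'$ are binary and $z-z'\in D$, then $\sigma(z)=\sigma(z')$.*

*(b) If $e,e'\in D$ and $e+e'\in\{-1,0,1\}^N$, then $e+e'\in D$.*

**Proof.** (a) Let $z-z'=\tilde z-\tilde z'$ with $\sigma(\tilde z)=\sigma(\tilde z')$. Where the difference is nonzero, $z_i=\tilde z_i$ and $z'_i=\tilde z'_i$. Elsewhere, $\tilde z_i=\tilde z'_i$ and $z_i=z'_i$. Hence one list of corrections turns both $\tilde z$ into $z$ and $\tilde z'$ into $z'$. Equal sketches stay equal under equal corrections.

(b) The numbers $0$, $e_i$ and $e_i+e'_i$ differ pairwise by at most one. Put $z_i=1$ if one of them is $-1$, and $z_i=0$ otherwise. Then $z$, $z+e$ and $z+e+e'$ are binary, and by (a) they have the same sketch. ∎

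**Corollary 3.2** *Fix an integer vector $f$.*

*(a) For binary $z$ with $z+f$ binary, $\sigma(z)$ and $\sigma(z+f)$ determine each other.*

*(b) For binary $z_1,z_2$ with $z_1+z_2+f$ binary, $\sigma(z_1)$ and $\sigma(z_2)$ determine $\sigma(z_1+z_2+f)$.*

**Proof.** Translation preserves differences, so (a) follows from Claim 3.1(a). For (b), let $z_1',z_2'$ be another such pair with the same two sketches. Then $z_1-z_1'$ and $z_2-z_2'$ are in $D$. Their sum is the difference of the binary vectors $z_1+z_2+f$ and $z'_1+z'_2+f$. Apply Claim 3.1(b) and then Claim 3.1(a). ∎

### 3.2 The hard streams

Let $180\le k\le K\le n/250$, and set
$$t=\lfloor k/18\rfloor,\qquad \ell=\lceil 40K/t\rceil,\qquad r=1+\lfloor k/(24\ell)\rfloor,\qquad m=\lfloor n/(6t\ell)\rfloor .$$
Then $t\ge\max(10,k/20)$, $720\le\ell\le 820K/k$, $r\le t$ and $6t\ell\le246K$. Therefore
$$m=\Omega(n/K),\qquad r=\Omega(1+k^2/K).\tag{1}$$

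**The streams:** There are $m$ *regions*. A region has $t$ *blocks*, and a block is $\ell$ copies of a six-bit *unit*, whose positions have offsets $0,\dots,5$. Positions after the last region are zero.

Fix a region $j$. Choose $a,b$ and $u_i,u'_i,v_i,v'_i$ for $1\le i\le m$ independently and uniformly from $\{0,1\}^t$. A further string $w\in\{0,1\}^t$ is specified below. The unit in block $p$ of region $i$ is given by the table, where a bar denotes complement.

| | unit of $x$ | unit of $y$ |
|---|---|---|
| $i<j$ | $(0,\ u'_{i,p},\ 0,\ u_{i,p},\ 0,\ 0)$ | $(0,\ u'_{i,p},\ 0,\ u_{i,p},\ 0,\ 0)$ |
| $i=j$ | $(\bar a_p,\ 1,\ 0,\ a_p,\ 0,\ 0)$ | $(\bar w_p,\ \bar b_p,\ 0,\ w_p,\ b_p,\ 0)$ |
| $i>j$ | $(v_{i,p},\ v'_{i,p},\ 0,\ 0,\ 0,\ 0)$ | $(0,\ 0,\ 0,\ v_{i,p},\ v'_{i,p},\ 0)$ |

We use two kinds of distributions.

- In $\mathcal F_j$, the string $w$ is uniform and independent of everything else.
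- In $\mathcal C_{j,d}$, for $0\le d<r$, the bits $w_1,\dots,w_d$ are fresh uniform bits, and $w_{p+d}=a_p\oplus b_{p+d}$ for $1\le p\le t-d$.

Only four units occur in region $j$. We say that $110000$ and $000110$ have *type* 0, and that $010100$ and $100010$ have type 1. The two units of a type are rotations of each other by three. Units of different types are not rotations of each other. Block $p$ has type $a_p$ in $x$ and type $w_p\oplus b_p$ in $y$.

**Claim 3.3** *Under $\mathcal C_{j,d}$, always $ED(x,y)\le k$.*

**Proof.** The parts before region $j$ are equal. The parts after it are matched by inserting three zeros and deleting three zeros.

In region $j$, insert the first $d$ blocks of $y$ and delete the last $d$ blocks of $x$. This costs $12\ell d\le k/2$. Block $p$ of $x$ and block $p+d$ of $y$ have the same type, so they are at distance at most 6. The total is at most $k/2+6t+6\le k$. ∎

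**Claim 3.4** *Under $\mathcal F_j$, $\Pr(ED(x,y)\le K)<1/12$.*

**Proof.** Suppose $ED(x,y)\le K$. Restricting two strings of equal length to the same interval does not increase their edit distance [10, Fact 2.1]. So the two versions of region $j$ have an alignment of cost at most $K\le t\ell/40$.

Each edit damages at most one of the $t\ell$ units of $x$ in the region. The undamaged units are copied, in order, to disjoint windows of length 6 in $y$. Fewer than $t$ of these windows cross a block boundary. This leaves at least $t\ell-K-t\ge0.95t\ell$ units whose copy lies inside one block of $y$. Such a copy is a rotation of that block's unit, so the types agree.

List these units in order, and keep those numbered $1,\ell+1,2\ell+1,\dots$. A block contains at most $\ell$ units or copies. Hence the kept units lie in distinct blocks of $x$, and their copies lie in distinct blocks of $y$. It follows that $a$ and $w\oplus b$ have a common subsequence of length $\lceil0.95t\rceil$.

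These two strings are independent and uniform. The binary entropy of $1/20$ is below $0.29$, so the probability of such a subsequence is at most
$$\binom t{\lfloor t/20\rfloor}^2 2^{-0.95t}\le2^{-0.37t}<\frac1{12}.\qquad∎$$

### 3.3 What the sketches reveal

Let $s$ be a fixable sketch of $S$ bits, and fix its randomness. Then $\sigma(x,y)=(s(x),s(y))$ is a deterministic fixable sketch of $2S$ bits on $\{0,1\}^{2n}$.

For $z\in\{0,1\}^t$, let $[z]_{i,o}\in\{0,1\}^n$ have $z_p$ at offset $o$ of every unit in block $p$ of region $i$, for all $p$, and zeros elsewhere. Write $Z_i^{o,o'}(z)=([z]_{i,o},[z]_{i,o'})$, and let $\mathbf 1=1^t$. The table says that
$$(x,y)=X_j+Y_j+\big([\mathbf 1]_{j,1},\ [\bar w]_{j,0}+[w]_{j,3}\big),$$
where
$$X_j=\sum_{i<j}Z_i^{3,3}(u_i)+\big([\bar a]_{j,0}+[a]_{j,3},\ 0\big)+\sum_{i>j}Z_i^{0,3}(v_i),$$
$$Y_j=\sum_{i<j}Z_i^{1,1}(u'_i)+\big(0,\ [\bar b]_{j,1}+[b]_{j,4}\big)+\sum_{i>j}Z_i^{1,4}(v'_i).$$

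Put $A_j=\sigma(X_j)$ and $B_j=\sigma(Y_j)$. The pairs $(a,A_j)$ and $(b,B_j)$ are independent, and their distribution does not depend on how $w$ is chosen. By Corollary 3.2(b), for each $j$ there is a single function that computes $\sigma(x,y)$ from $(A_j,B_j,w)$.

Below, $H$ and $I$ denote entropy and mutual information in bits.

**Lemma 3.5** *$\sum_{j=1}^m I(a;A_j)\le4S$ and $\sum_{j=1}^m I(b;B_j)\le4S$.*

**Proof.** We split the content of region $j$ into a part that looks like the regions on its left and a part that looks like the regions on its right. Let
$$L_j=\sum_{i<j}Z_i^{3,3}(u_i)+Z_j^{3,3}(a),\qquad R_j=Z_j^{0,3}(\bar a)+\sum_{i>j}Z_i^{0,3}(v_i).$$
Both vectors are binary. Since $a+\bar a=\mathbf 1$, we have $X_j=L_j+R_j-(0,[\mathbf 1]_{j,3})$. By Corollary 3.2(b), $A_j$ is a function of $\sigma(L_j)$ and $\sigma(R_j)$. These two are independent given $a$, so
$$I(a;A_j)\le I(a;\sigma(L_j))+I(a;\sigma(R_j)).$$

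Let $H_j$ be the entropy of $\sigma\big(\sum_{i\le j}Z_i^{3,3}(u_i)\big)$. Since $a$ is distributed like $u_j$, we have $H(\sigma(L_j))=H_j$. For each fixed $a$, Corollary 3.2(a) removes the term $Z_j^{3,3}(a)$, so $H(\sigma(L_j)\mid a)=H_{j-1}$. Thus
$$\sum_j I(a;\sigma(L_j))=\sum_j(H_j-H_{j-1})=H_m\le2S.$$
The same argument from right to left gives $\sum_jI(a;\sigma(R_j))\le2S$.

For $b$, repeat the proof with
$$L'_j=\sum_{i<j}Z_i^{1,1}(u'_i)+Z_j^{1,1}(\bar b),\qquad R'_j=Z_j^{1,4}(b)+\sum_{i>j}Z_i^{1,4}(v'_i),$$
which satisfy $Y_j=L'_j+R'_j-([\mathbf 1]_{j,1},0)$. ∎

The task that remains resembles Boolean hidden matching [9] and Gavinsky's shifted equality problem [8]. Because our shifts are not cyclic, the chain rule is enough to handle it.

**Lemma 3.6** *Let $\delta_{j,d}$ be the total variation distance between the distributions of $(A_j,B_j,w)$ under $\mathcal C_{j,d}$ and under $\mathcal F_j$. Then*
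$$\sum_{d=0}^{r-1}\delta_{j,d}^2\le I(a;A_j)\,I(b;B_j).$$

**Proof.** We drop the index $j$. A bit $\xi$ with bias $\theta=\mathbb E(-1)^\xi$ satisfies
$$\frac{\theta^2}{2\ln2}\le1-H(\xi)\le\theta^2.$$
Define
$$\alpha_p=\mathbb E[(-1)^{a_p}\mid a_{<p},A],\qquad \beta_q=\mathbb E[(-1)^{b_q}\mid b_{<q},B].$$
The chain rule gives $\sum_p\mathbb E\alpha_p^2\le2\ln2\cdot I(a;A)$ and $\sum_q\mathbb E\beta_q^2\le2\ln2\cdot I(b;B)$.

Under $\mathcal F$, the string $w$ is uniform given $(A,B)$. So the relative entropy of the first distribution with respect to the second is
$$\sum_{q=1}^t\big(1-H(w_q\mid w_{<q},A,B)\big),$$
with entropies taken under $\mathcal C_d$. The terms with $q\le d$ vanish.

For $q=p+d$, the prefix $w_{<q}$ is a function of $a_{<p}$, $b_{<q}$ and the fresh bits. Hence
$$H(w_q\mid w_{<q},A,B)\ge H(a_p\oplus b_q\mid a_{<p},A,b_{<q},B).$$
By independence, the conditional bias on the right is $\alpha_p\beta_q$. So term $q$ is at most $\mathbb E\alpha_p^2\cdot\mathbb E\beta_q^2$.

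Each pair $(p,q)$ occurs for at most one $d$. Pinsker's inequality now gives
$$\sum_d\delta_d^2\le\frac{\ln2}2\Big(\sum_p\mathbb E\alpha_p^2\Big)\Big(\sum_q\mathbb E\beta_q^2\Big)\le2(\ln2)^3\,I(a;A)\,I(b;B),$$
and $2(\ln 2)^3<1$. ∎

**Theorem 3.7** *Let $2\le k\le K\le n/250$. Every fixable $(k,K)$-sketch of binary streams has $\Omega\big(\frac nK(1+\frac k{\sqrt K})\big)$ bits.*

**Proof.** For $k<180$ this follows from Theorem 2.2. Otherwise choose $j$ and $d$ uniformly. By Claims 3.3 and 3.4, the answer is "close" with probability at least $2/3$ under $\mathcal C_{j,d}$ and at most $1/3+1/12$ under $\mathcal F_j$. The difference is at least $1/4$.

The two sketches are a function of $(A_j,B_j,w)$. So for every value of the shared randomness, Lemmas 3.6 and 3.5 bound the difference by
$$\mathbb E_{j,d}\,\delta_{j,d}\le\mathbb E_j\sqrt{\frac{I(a;A_j)I(b;B_j)}r}\le\mathbb E_j\frac{I(a;A_j)+I(b;B_j)}{2\sqrt r}\le\frac{4S}{m\sqrt r}.$$
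Hence $S\ge m\sqrt r/16$, and (1) completes the proof. ∎

## 4 Fixable Sketches for Edit Distance - A Matching Algorithm

In this section $m\le n$ is the length of the strings being sketched, locations start at 0, and $n$ is sufficiently large. Put $\lambda=\lceil\log_2n\rceil+1$ and $\Lambda=10^6\lambda$.

Every sketch below multiplies $\chi(x)$ by a random integer matrix with entries bounded by a fixed polynomial in $n$. Each row gives a *counter* of $O(\log n)$ bits. A correction is processed by adding the difference of two columns. Error $1/3$ is reduced to $n^{-2}$ by taking the majority of $O(\lambda)$ independent copies.

For an integer $k\ge1$ and a real $g\ge1$, let $\gamma(k,g)$ be the least number with the following property. For every $m\le n$, there is such a $(k,gk)$-sketch for length $m$ with error at most $n^{-2}$ and at most $\gamma(k,g)\cdot m/(gk)$ counters.

### 4.1 Comparing rotations

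Let $v^{(d)}$ be the rotation given by $v^{(d)}_i=v_{(i+d)\bmod m}$, and let $HD$ be the Hamming distance. As in [7], we work in the Fourier basis, where rotations are diagonal. We combine this with scaling by exponential variables [2].

We also use the Count-Sketch [6]. For $N\ge2$ and $W\ge1$, it is a random matrix $T$ with $O(W\log N)$ rows and entries in $\{0,\pm1\}$. For any $f\in\mathbb R^N$, with probability at least $0.99$, all coordinates of $f$ are estimated from $Tf$ to within $\|f\|_2/\sqrt W$. Each estimate is a median of signed entries of $Tf$.

**The sketch:** Let $1\le k\le m$, $N=m|\Sigma|$ and $\mu=1+\ln(100N)$.

1. For a string $u$, let $\hat u\in\mathbb C^N$ be obtained from $\chi(u)$ by applying the unitary Fourier transform of length $m$ to the indicator vector of each symbol.
2. Pick independent exponential variables $E_1,\dots,E_N$ of mean 1, and put $f_i(u)=\hat u_i/\sqrt{E_i}$. If some $E_i<1/(100N)$, leave the sketch empty.
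3. Apply a Count-Sketch with $W=\lceil200\mu m/k\rceil$ to the real and imaginary parts of $f(u)$.
4. Round the entries of the composed real matrix to the nearest multiples of $1/m$. Store $m$ times its product with $\chi(u)$.

**Lemma 4.1** *With $O(\lambda^3m/k)$ counters for each of $u$ and $v$, one can tell $HD(u,v^{(d)})\le k$ from $HD(u,v^{(d)})\ge800k$ with error at most $n^{-2}$, for any $d$ given at query time.*

**Proof.** Rotation by $d$ multiplies each $\hat v_i$ by a known number $\zeta_i$ of modulus 1. Put $z_i=\hat u_i-\zeta_i\hat v_i$ and $\delta=HD(u,v^{(d)})$. Then $\|\hat u\|_2^2=\|\hat v\|_2^2=m$ and $\|z\|_2^2=2\delta$. Let
$$M=\max_i|f_i(u)-\zeta_if_i(v)|=\max_i|z_i|/\sqrt{E_i}.$$
A minimum of independent exponential variables is exponential, and the rates add. So $M$ is distributed as $\sqrt{2\delta/E}$, with $E$ exponential of mean 1. With probability at least $0.96$ we have $1/50\le E\le4$, and hence $\sqrt{\delta/2}\le M\le10\sqrt\delta$.

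All the $E_i$ are at least $1/(100N)$ with probability at least $0.99$. Also $\int_{1/(100N)}^\infty e^{-\xi}\xi^{-1}\,d\xi\le\mu$. By Markov's inequality, with probability at least $0.97$ the sketch is not empty and $\|f(u)\|_2^2,\|f(v)\|_2^2\le100\mu m$.

In that case, except with probability $0.04$, the Count-Sketch gives every coordinate of $f(u)$ and $f(v)$ to within $\sqrt k$. Since $\chi(u)$ has $m$ ones, rounding moves each real measurement, and hence each median, by at most $1/2$. So all coordinates are known to within $2\sqrt k$, and $M$ is known to within $4\sqrt k$.

The estimate of $M$ is then at most $14\sqrt k$ if $\delta\le k$, and at least $16\sqrt k$ if $\delta\ge800k$. One copy errs with probability at most $0.11$ and has $O(\lambda^2m/k)$ counters. Take $O(\lambda)$ copies. ∎

### 4.2 Sampling blocks

The block sampling here and the offsets in Section 4.3 are the two reductions of [10]. We prove them in the form that we need.

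**The blocks:** Halve $[0,m)$ recursively down to single locations, and call all the resulting intervals *blocks*. There are fewer than $2m$ blocks, and each location is in at most $\lambda$ of them. Given $1\le\tau\le K/10$, *select* each block longer than $\tau$ independently with probability $10\tau/K$.

For the analysis, suppose that $ED(x,y)\le k$. An optimal alignment gives a nondecreasing map $\phi$ on $\{0,\dots,m\}$, with $\phi(0)=0$ and $\phi(m)=m$, such that the costs
$$e_i=ED\big(x_i,\ y[\phi(i),\phi(i+1))\big)$$
sum to at most $k$. Note that $|\phi(i+1)-\phi(i)-1|\le e_i$. For a block $J=[i_0,i_1)$, put $e(J)=\sum_{i\in J}e_i$ and $d(J)=\phi(i_0)-i_0$. Then
$$|d(J)|\le k,\qquad|\phi(i)-i-d(J)|\le e(J)\quad\text{for }i_0\le i\le i_1.\tag2$$

**Claim 4.2** *Each of the following holds with probability at least $0.95$.*

1. *The selected blocks have total length at most $200\lambda m\tau/K$.*
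2. *If $ED(x,y)\le k$, every selected block $J$ has $e(J)\le200\lambda k\tau/K$.*
3. *If $ED(x,y)>K$, some selected block $J$ has $ED(x_J,y_J)>\tau$.*

**Proof.** Items 1 and 2 are Markov's inequality for the sums of $|J|$ and of $e(J)$ over the selected blocks.

For item 3, call $J$ *heavy* if $ED(x_J,y_J)>\tau$. A heavy block is longer than $\tau$, and the root is heavy. Starting at the root, split heavy blocks until no part is heavy. The number of parts is at most twice the number of heavy blocks, and each part has distance at most $\tau$. So there are more than $K/(2\tau)$ heavy blocks. None is selected with probability at most $e^{-5}$. ∎

If item 1 fails, we leave the sketch empty and count this as an error.

**Lemma 4.3** *If $g\ge\Lambda k$, then $\gamma(k,g)=O(\lambda^5)$.*

**Proof.** Let $K=gk$ and $\tau=802k$. Apply Lemma 4.1 to every selected block. Answer "close" if and only if every selected block is reported to have small Hamming distance for some rotation $|d|\le k$.

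Suppose $ED(x,y)\le k$. Since $200\lambda k\tau/K<1$, item 2 gives $e(J)=0$ for all selected $J$. Then $x_i=y_{i+d(J)}$ on $J$, so $HD(x_J,(y_J)^{(d(J))})\le k$.

Suppose $ED(x,y)>K$. A rotation by $d$ costs at most $2|d|$ edits. So the block of item 3 has $HD(x_J,(y_J)^{(d)})>800k$ for all $|d|\le k$.

In either case only $O(n)$ tests have to be right, so the error is at most $0.1+O(1/n)$. By item 1 there are $O(\lambda^4m/K)$ counters. Take $O(\lambda)$ copies. ∎

### 4.3 Reducing the distance

When $g<\Lambda k$, selected blocks may still contain edits. We handle them by recursion.

**Lemma 4.4** *Let $k'$ be an integer with $\max(5,\,6\Lambda k/g)\le k'\le k$. Then*
$$\gamma(k,g)\le O(\lambda^2)\sqrt{k/k'}\cdot\gamma(k',g/\Lambda).$$

**Proof.** Put $K=gk$, $K'=k'g/\Lambda$, $\tau=2K'$ and $\Delta=\lfloor k'/5\rfloor\ge k'/10$. Then $K'\ge6k$, $\tau\le K/10$ and $200\lambda k\tau/K\le\Delta$.

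Let $q=\lceil\sqrt{2k/\Delta+1}\rceil$, and define two sets of offsets:
$$P=\{2k-\nu\Delta:0\le\nu<q\}\cap[0,3k],\qquad Q=\{k+\nu q\Delta:0\le\nu<q\}\cap[0,3k].$$
For an integer $|d|\le k$, write $\lfloor(d+k)/\Delta\rfloor=\nu_1q+\nu_0$ with $0\le\nu_0,\nu_1<q$. Then $o=2k-\nu_0\Delta$ is in $P$, $o'=k+\nu_1q\Delta$ is in $Q$, and
$$|o'-o-d|\le\Delta.\tag3$$

The *window* of $J=[i_0,i_1)$ at offset $o$ is $[i_0+o,\ i_1-3k+o)$. For each selected block, draw one $(k',K')$-sketch for length $|J|-3k$ and apply it to the windows at all offsets in $P\cup Q$. Answer "close" if and only if, in every selected block, some window of $x$ and some window of $y$ are reported close.

Suppose $ED(x,y)\le k$ and item 2 of Claim 4.2 holds, so that $e(J)\le\Delta$ for every selected $J$. Choose $o,o'$ for $d(J)$ as in (3), and let $[i,i')$ be the window at offset $o$. The string $x[i,i')$ is within $\Delta$ edits of $y[\phi(i),\phi(i'))$. By (2) and (3), each endpoint of the latter is within $2\Delta$ of the corresponding endpoint of the window at offset $o'$. So the two windows are at distance at most $5\Delta\le k'$.

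Suppose $ED(x,y)>K$. In the block of item 3, every window of $x$ is at distance more than $\tau-6k\ge K'$ from every window of $y$.

Again only $O(n)$ tests have to be right, so the error is at most $0.1+O(1/n)$. The number of counters is at most
$$2q\cdot\frac{\gamma(k',g/\Lambda)}{K'}\cdot\frac{200\lambda m\tau}K=O(\lambda)\sqrt{k/k'}\cdot\gamma(k',g/\Lambda)\cdot\frac mK.$$
Take $O(\lambda)$ copies. ∎

**Lemma 4.5** *Let $h\ge1$ be an integer and let $60\Lambda^hk^{1+1/h}\le K\le n$. There is a linear $(k,K)$-sketch of $\Psi\cdot(\log n)^{O(h)}$ bits with error at most $n^{-2}$.*

**Proof.** Let $g=K/k$, $g_i=g/\Lambda^i$ and $G=\lfloor g/(6\Lambda^h)\rfloor$. Then $G\ge5k^{1/h}$, and $g_i\ge6\Lambda G$ for $i\le h-1$.

Start from $k_0=k$. While $k_i>G$, put $k_{i+1}=\max(\lceil k_i/G\rceil,G)$. By induction $k_i\le G^{h-i}$. So the process stops at some $i^*\le h-1$, with $k_{i^*}=\min(k,G)$.

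Lemma 4.4 applies at every step, because $5\le k_{i+1}\le k_i$ and $k_{i+1}\ge k_i/G\ge6\Lambda k_i/g_i$. Lemma 4.3 applies at the end, because $g_{i^*}\ge\Lambda k_{i^*}$. The square roots telescope, and $G\ge g/(12\Lambda^h)$, so
$$\gamma(k,g)\le\lambda^{O(h)}\sqrt{\frac k{\min(k,G)}}\le\lambda^{O(h)}\Big(1+\sqrt{\frac kg}\Big).$$
Since $\sqrt{k/g}=k/\sqrt K$, the lemma follows. ∎

**Theorem 4.6** *Fix $\varepsilon>0$, and let $k^{1+\varepsilon}\le K\le n$ and $|\Sigma|\le n^{O(1)}$. There is a linear, and hence fixable, $(k,K)$-sketch of*
$$\frac nK\Big(1+\frac k{\sqrt K}\Big)\log^{O(1)}n$$
*bits with error below $1/n$. The exponent of $\log n$ depends only on $\varepsilon$.*

**Proof.** Apply Lemma 4.5 with $h=\lceil2/\varepsilon\rceil$. If its hypothesis fails, then $K<60\Lambda^hK^{(1+\varepsilon/2)/(1+\varepsilon)}$. In that case $K$ is polylogarithmic in $n$, and storing the whole stream meets the bound. ∎

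## 5 Summary and Open Problems

For $k\ge2$, fixed $\varepsilon>0$ and $k^{1+\varepsilon}\le K\le n/250$, the smallest fixable $(k,K)$-sketch has $\tilde\Theta\big(\frac nK(1+\frac k{\sqrt K})\big)$ bits, and it can be taken linear. Lemma 4.5 with $h=\lceil\sqrt{\log n/\log\log n}\rceil$ extends the match, within a factor $n^{o(1)}$, to $K/k\ge2^{C\sqrt{\log n\log\log n}}$ for a large constant $C$. For smaller gaps, such as $K=2k$, the lower bound still holds, but we do not prove a matching upper bound in general.

For $K\ge k^2$, Theorem 2.2 shows that our sketch is optimal up to polylogarithmic factors among all out-of-order algorithms. Below the quadratic gap, the proof uses the fact that a fixable sketch depends only on the current stream. We do not know whether an algorithm whose memory depends on the order of arrival can avoid the factor $k/\sqrt K$. We have also not optimized the processing and query times.
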